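# The price of observing actions instead of components in online combinatorial optimization with stochastic decision sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner whose composite actions are only sometimes available can often find out what each available action would have cost, but not how that cost splits among components. Neu and Valko motivate their *restricted feedback* by this situation. However, their regret bound of $O(m\sqrt{dT\log d})$, for $d$ components, actions of size $m$ and $T$ rounds, requires the component losses. In this paper we determine what can be achieved from action losses alone. We prove a lower bound of order
$$\min\left\{mT,\ (mT)^{3/4}d^{1/4},\ m\sqrt{dT}\right\}.$$
It holds for shortest paths with two open routes per round. Variants hold when every component is always available, and when components fail independently with small probability. We show that the bound is tight up to logarithmic factors at every horizon, and up to a constant for oblivious losses and $T\ge md$. Finally, we give a three-armed example on which the semi-bandit algorithm of Neu and Valko has linear regret.

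## 1 Introduction

In many sequential decision problems, an action is assembled from parts, and some of the parts may be missing on a given day. A navigation service, for instance, has to propose a route while some roads are closed. Afterwards it may learn the travel time of every open route without learning the time spent on each road. Similarly, a network operator can probe every working path from end to end without access to the routers in between, and a buyer can collect a quote for every bundle in stock without seeing itemized prices. Tomorrow's options are new combinations of the same parts, so the learner has to work out what today's totals say about them.

Changing action sets were studied by Kleinberg et al. [12] under the names of sleeping experts and sleeping bandits. Kanade et al. [11] considered random availability with adversarial losses. Neu and Valko [16] extended this model to combinatorial actions made of at most $m$ out of $d$ components. Later work has concentrated on bandit feedback. Saha et al. [19] and Schneider and Zimmert [20] obtained $\sqrt T$ regret for $m=1$. Liu et al. [15] and van Erven et al. [8] treated general linear losses, and the best of their bounds reads $\widetilde O(md\sqrt T)$ in our setting. For a *fixed* decision set, the worst-case rates are known to be $m\sqrt{T\log(d/m)}$ with full information [13], $\sqrt{mdT}$ with semi-bandit feedback [2], and, up to logarithms, $m^{3/2}\sqrt{dT}$ with bandit feedback [5].

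In this paper, we return to the *restricted* feedback of [16]. It is introduced there as revealing the losses of the available actions, and then formalized as revealing the losses of the available components. We call these two schemes *action-level* and *component-level* feedback. For the latter, Neu and Valko prove a regret bound of $2m\sqrt{2dT(\log d+1)}$. They show that the dependence on $d$ becomes logarithmic when all components are reliable, and give an $\Omega(\sqrt{dT})$ lower bound for $m=1$. We ask how much of this survives under action-level feedback. The two schemes are equivalent when $m=1$ or when the decision set is fixed, so none of the lower bounds above can tell them apart.

Our main result is that the minimax regret under action-level feedback is, up to logarithmic factors,
$$
\Psi(m,d,T)=\begin{cases} mT & \text{if } T\le d/m,\\ (mT)^{3/4}d^{1/4} & \text{if } d/m\le T\le md,\\ m\sqrt{dT} & \text{if } T\ge md,\end{cases}
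$$
which is the minimum of the three expressions. Thus the general guarantee of [16] extends, up to logarithms, to the weaker feedback. There its dependence on each of $m$, $d$ and $T$ is optimal for long horizons. Against oblivious losses we also remove its logarithm. The improvement for reliable components does not extend at all. Our lower bounds hold even if the availability distribution is known, in which case component-level feedback allows regret $O(\sqrt{mdT})$. Separately, we show that the $O(T^{2/3})$ semi-bandit guarantee stated in [16] is false.

## 2 Background

Let $\mathcal S\subseteq\{0,1\}^d$ satisfy $\|v\|_1\le m$ for all $v\in\mathcal S$. The learner and the environment interact as in Figure 1.

> **Parameters:** action set $\mathcal S$, horizon $T$, distribution $P$ over subsets of $\mathcal S$.
>
> **In each round $t=1,\dots,T$:**
> 1. The environment fixes $\ell_t\in[0,1]^d$.
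> 2. A set $S_t\sim P$ is drawn independently of everything so far and shown to the learner.
> 3. The learner chooses $V_t\in S_t$, possibly at random, and pays $V_t^\top\ell_t$.
> 4. The learner observes $O_t=(v^\top\ell_t)_{v\in S_t}$.
>
> *Figure 1: Stochastic decision sets with action-level feedback.*

A round with no available action costs nothing, which amounts to replacing the empty set by $\{0\}$. A *non-oblivious* environment chooses $\ell_t$ as a function of the earlier sets and actions. An *oblivious* one fixes all losses in advance. A policy $\pi$ assigns to each decision set one of its elements, and the regret is
$$
R_T=\max_\pi\sum_{t=1}^T\mathbb E\left[(V_t-\pi(S_t))^\top\ell_t\right].
$$
Unless stated otherwise, $P$ is unknown to the learner and logarithms are natural.

Let $D(S)$ be the set of components used by some action in $S$, and let $a_i=\mathbb P[i\in D(S_t)]$. Component-level feedback reveals $\ell_{t,i}$ for all $i\in D(S_t)$. Two standard arguments give us points of comparison.

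First, component-level feedback allows regret $\sqrt{2mdT}$ when $P$ is known. For each set $S$, run projected gradient descent on its convex hull with the estimates $\ell_{t,i}\mathbf 1\{i\in D(S_t)\}/a_i$, $i\in D(S)$. With step size $\eta$, this copy has expected regret at most $m/\eta+(\eta T/2)\sum_{i\in D(S)}1/a_i$. The sum averages to at most $d$ over $S\sim P$, and tuning $\eta$ gives the claim.

Second, action-level feedback reveals the loss of every policy, so we can discretize linear policies in the spirit of Hanna et al. [10]. Take one policy $\pi_w(S)\in\arg\min_{v\in S}v^\top w$ for each $w\in\{0,1/T,\dots,1\}^d$. Since $S_t$ is independent of $\ell_t$, a policy $\pi$ has total expected loss $T\,\mathbb E[\pi(S_1)]^\top\bar\ell$, where $\bar\ell=\frac1T\sum_t\mathbb E[\ell_t]$. The grid point nearest to $\bar\ell$ is therefore within $m$ of optimal. Exponential weights over the grid [4, Theorem 2.2] then gives, also in non-oblivious environments,
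$$
R_T\le m\sqrt{dT\log(T+1)/2}+m. \tag{1}
$$

## 3 Hiding losses behind shared noise

Our hard instances offer a safe action of known loss and a risky action made of $k$ segments. Each segment has a hidden bias, and availability recombines the segments in every round. We add the same noise to all of them, so that the total says little about any one bias.

Shared noise is the device of Cohen et al. [5]. In their problem it works because the learner sees only one total. Here the availability distribution must prevent the learner from seeing two totals with the same noise, since their difference would cancel it.

The number of segments governs a tradeoff. Biases of constant size give a typical risky action an advantage or disadvantage of order $m/\sqrt k$, and they stay hidden for about $k^2d/m$ rounds. Matching this to $T$ gives the exponent $3/4$, until $k$ reaches $m$. Abe and Long [1] obtained the same exponent for linear contextual bandits by letting the dimension grow with the horizon.

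We need three elementary lemmas, in the style of Assouad's method [21]. Write $h^2(\mu,\mu')=\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$. This quantity is jointly convex, is subadditive over products, and does not increase under mappings. For an integer $L\ge1$, let $\nu_L$ be the distribution on the integers with $\nu_L(x)\propto\max\{L-|x|,0\}^2$.

**Lemma 1.** *If $\xi\sim\nu_L$, the laws of $\xi$ and $\xi+2$ satisfy $h^2\le12/L^2$.*

*Proof.* The normalizing constant is $(2L^3+L)/3$. A unit shift changes $\max\{L-|x|,0\}$ by one at $2L$ points, so it has $h^2\le3/L^2$. Now apply the triangle inequality to $h$. ∎

**Lemma 2.** *Let $\sigma$ be a uniform vector of signs. Given $\sigma$, take at most $T$ independent observations with law $\mu_\sigma$. Suppose $h^2(\mu_\sigma,\mu_{\sigma'})\le\gamma$ whenever $\sigma$ and $\sigma'$ differ in one sign. Then the posterior mean $\hat\sigma_i$ of each sign satisfies $\mathbb E[\hat\sigma_i^2]\le T\gamma$.*

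*Proof.* Let $p_\pm$ be the joint law of the observations given $\sigma_i=\pm1$. Then
$$
\mathbb E[\hat\sigma_i^2]=\sum_x\frac{(p_+(x)-p_-(x))^2}{2(p_+(x)+p_-(x))}\le h^2(p_+,p_-)\le T\gamma,
$$
where the last step uses convexity and subadditivity. ∎

**Lemma 3.** *Let $Z$ be a sum of $k$ independent uniform signs, and suppose $\hat Z=\mathbb E[Z\mid\mathcal H]$ satisfies $\mathbb E[\hat Z^2]\le k/12$. If $A\in\{0,1\}$ is chosen using $\mathcal H$ and independent randomness, then $\mathbb E[AZ-\min\{Z,0\}]\ge\sqrt k/7$.*

*Proof.* Both $Z$ and $\hat Z$ have mean zero. Hence $\mathbb E[\min\{Z,0\}]=-\mathbb E|Z|/2$ and $\mathbb E[AZ]=\mathbb E[A\hat Z]\ge-\mathbb E|\hat Z|/2$. Hölder's inequality and $\mathbb E[Z^4]\le3k^2$ give $\mathbb E|Z|\ge\sqrt{k/3}$. The expectation is therefore at least $(\sqrt{k/3}-\sqrt{k/12})/2=\sqrt{k/48}$. ∎

## 4 Lower bounds & their tightness

In both constructions below, we draw the losses from a finite family of sequences and bound the average regret against a policy that knows the hidden biases. Some fixed sequence in the family then forces at least this regret.

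### 4.1 Lower bound for shortest paths

**Theorem 1.** *Let $d\ge5m$ and $T\ge1$. There is a shortest path problem with at most $d$ edges and paths of at most $m$ edges, together with a distribution $P$ that leaves two paths open in each round, with the following property. For every learner, even one that knows $P$, some oblivious loss sequence forces*
$$R_T\ge\Psi(m,d,T)/5000.$$

*Proof.* Set
$$
n=\lfloor d/(5m)\rfloor,\qquad L=\lceil12\sqrt{T/n}\rceil,\qquad k=\min\{L,m\},\qquad b=\lfloor m/k\rfloor,
$$
so that $m/2\le kb\le m$. The source and the sink are joined by two branches. The safe branch is a path of $kb$ edges that are always open and have loss $1/2$ each. The risky branch has $k$ stages in series. Stage $j$ consists of $2n$ parallel segments $(j,i,s)$, where $i\in[n]$ and $s=\pm1$, and each segment is a path of $b$ edges. The graph has $kb(2n+1)\le d$ edges. In round $t$, exactly one segment $(j,i_{t,j},s_{t,j})$ of each stage is open, chosen uniformly and independently.

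Draw uniform signs $\sigma_{j,i}$ and noise variables $\xi_t\sim\nu_L$, all independent. Every edge of segment $(j,i,s)$ has loss
$$
\frac12+\frac{\xi_t+ks\sigma_{j,i}}{4L}\in[0,1].
$$
The loss of the open risky path then exceeds that of the safe path by
$$
\frac{kb}{4L}(\xi_t+Z_t),\qquad\text{where } Z_t=\sum_{j=1}^ks_{t,j}\,\sigma_{j,i_{t,j}}.
$$
The learner thus observes only the open segments and $\xi_t+Z_t$.

Flipping $\sigma_{j,i}$ moves $Z_t$ by two if $i_{t,j}=i$, which has probability $1/n$. Otherwise it changes nothing. By Lemma 1, we may apply Lemma 2 with $\gamma=12/(nL^2)\le1/(12T)$. When the learner acts in round $t$, the posterior mean of $Z_t$ is $\hat Z_t=\sum_js_{t,j}\hat\sigma_{j,i_{t,j}}$. The signs $s_{t,j}$ are fresh and independent, so $\mathbb E[\hat Z_t^2]\le k/12$.

Compare the learner with the policy that takes the risky path exactly when $Z_t<0$. As $\xi_t$ has mean zero, Lemma 3 bounds the average regret from below by
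$$
T\cdot\frac{kb}{4L}\cdot\frac{\sqrt k}{7}\ \ge\ \frac{mT\sqrt k}{56L}. \tag{2}
$$
If $L=1$, this is $mT/56$. Otherwise $L\le24\sqrt{T/n}\le76\sqrt{mT/d}$, because $n\ge d/(10m)$. Then (2) is at least $(mT)^{3/4}d^{1/4}/500$ when $k=L$, and at least $m\sqrt{dT}/4256$ when $k=m$. ∎

Under component-level feedback, a constant lower bound on the $a_i$ makes the regret logarithmic in $d$ [16]. The next result shows that this assumption does not help here. It covers even $a_i=1$, where component-level feedback would be full information.

**Corollary 1.** *Let $m\ge2$ and $d\ge5m$. The bound of Theorem 1 also holds for some $\mathcal S$ and $P$ with $a_i=1$ for all $i$.*

*Proof.* Note that $kb\ge2$. Give each risky edge $e$ a twin component with loss $1-\ell_{t,e}$, which brings the count to $kb(4n+1)\le d$. For each $e$, add to every decision set an action consisting of $e$, its twin and $kb-2$ safe edges. Give each leftover component loss $1/2$, and add an action consisting of it and $kb-1$ safe edges. Every new action has loss $kb/2$ in every round. It is therefore equivalent to the safe path and reveals nothing. ∎

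### 4.2 Lower bound for independent failures

The closures in Theorem 1 are strongly correlated. We now let all components fail independently with the same probability, as in the experiments of [16]. An action is available when none of its components has failed. It can now happen that two available actions share their noise, so we have to make this rare and limit what it reveals.

**Theorem 2.** *Let $m\ge24$, $4m^4\le d\le2^{m-2}$ and $T\ge(d/m)\log_2^2(4d)$. There are an action set $\mathcal S$ and a failure probability $f\le2\log(4d)/m$ with the following property. For every learner, even one that knows $f$, some oblivious loss sequence forces*
$$R_T\ge10^{-5}\,\Psi(m,d,T).$$

*Proof.* Choose a prime $q\in[m,2m]$ and set
$$
r=\lfloor d/(2mq)\rfloor,\qquad k=\min\{m,\lceil\sqrt{mT/d}\,\rceil\},\qquad b=\lfloor m/k\rfloor.
$$
The assumptions give $r\ge k^2$, $rq\ge d/(4m)$ and $2^k\ge4d$. Let $L$ be the least multiple of $k$ with $L\ge22\sqrt{mT/d}$. Then $L\le24\sqrt{mT/d}$.

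*Actions.* Take a safe copy and a risky copy of $[r]\times[k]\times\mathbb F_q$. Each point is a segment of $b$ components, so at most $d$ components are used. The actions are the lines
$$\{(g,j,\alpha j+\beta):j\in[k]\},\qquad g\in[r],\quad\alpha,\beta\in\mathbb F_q,$$
in either copy. We call $g$ the group of the line. Each copy has $N=rq^2\le d$ lines. Each segment lies on $q$ lines, and two lines share at most one segment.

Choose $f$ so that $(1-f)^{kb}=1/(4N)$, which gives $f\le2\log(4d)/m$. A segment survives with probability $(4N)^{-1/k}\ge1/2$. Hence, given that one line is available, any other line is available with probability at most $1/(2N)$. Each copy therefore has exactly one available line with probability at least $N\cdot\frac1{4N}\cdot\frac12=\frac18$. The event $E_t$ that this happens in both copies has probability at least $1/64$.

*Losses.* Safe components have loss $1/2$. Draw uniform signs $\sigma_e$, group noise $\xi_{t,g}\sim\nu_L$ and segment noise $\zeta_{t,e}\sim\nu_{L/k}$, all independent. Each component of a risky segment $e$ in group $g$ has loss
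$$
\frac12+\frac{\xi_{t,g}+k(\zeta_{t,e}+\sigma_e)}{4L}\in[0,1].
$$
A risky line in group $g$ has excess loss $\frac{kb}{4L}\left(\xi_{t,g}+\sum_e\zeta_{t,e}+\sum_e\sigma_e\right)$, where the sums run over its segments.

*Information.* Flip $\sigma_e$ and condition on $S_t$. The feedback is unchanged unless an available line contains $e$, which has probability at most $q/(4N)=1/(4rq)$.

If that line is the only available risky line in its group, the flip acts as a shift of $\xi_{t,g}$ by two, and $h^2\le12/L^2$. Otherwise we treat it as a shift of $\zeta_{t,e}$ by two, and $h^2\le12k^2/L^2$. The second case has probability at most $\frac1{4rq}\cdot\frac{q^2}{2N}=\frac1{4rq}\cdot\frac1{2r}$. Averaging over $S_t$, we may apply Lemma 2 with
$$
\gamma=\frac3{rqL^2}\left(1+\frac{k^2}{2r}\right)\le\frac1{24T}.
$$

*Regret.* Compare the learner with the policy that minimizes the expected loss given $\sigma$. Rounds outside $E_t$ contribute nonnegative expected regret. Given $E_t$, the available risky line is independent of $\sigma$ and of the past. It is also uniform, since permuting groups and adding affine functions to the last coordinate act transitively on lines and preserve the failure law.

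Let $Z_t$ be the sum of the signs on this line. Given its group $g$, its $k$ segments are pairwise independent, each with a uniform last coordinate. Splitting the second moment into squared mean and variance gives
$$
\mathbb E[\hat Z_t^2\mid E_t,g]\le\mathbb E\Big[\Big(\frac1q\sum_{e\text{ in group }g}\hat\sigma_e\Big)^2\Big]+\frac k{24}\le\frac kq+\frac k{24}\le\frac k{12}.
$$
The second step uses Jensen's inequality to replace $\hat\sigma$ by $\sigma$. By Lemma 3, the average regret is at least
$$
\frac1{64}\cdot\frac{mT\sqrt k}{56L}\ge\frac{\sqrt{mdTk}}{64\cdot56\cdot24}.
$$
Since $k\ge\min\{m,\sqrt{mT/d}\}$, the numerator is at least $\Psi(m,d,T)$. ∎

The failure probability is of the smallest possible order for a bound of $m\sqrt{dT}$. If $f\le\log(d)/(4m)$ is known, each action is available with probability at least $d^{-1/2}$. Importance weighting of the action losses, with one copy of exponential weights per decision set, then gives regret $O(m^{3/2}d^{1/4}\sqrt{T\log d})$. For $d\ge4m^4$, this is of smaller order than $m\sqrt{dT}$.

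### 4.3 Matching upper bounds

To show that the lower bounds cannot be raised, we pass to a Bayesian problem, following Bubeck et al. [3] and Lattimore and Szepesvári [14]. An *instance* $\omega$ consists of a distribution $P$, a deterministic rule for the losses, and a comparator policy $\pi$.

**Lemma 4.** *Fix a class of instances. Suppose that for each finitely supported prior on the class, some learner has average regret at most $B$. Then a single learner has regret at most $B$ on the whole class. The same holds if learners receive a fixed number of extra draws from $P$ before the game.*

*Proof.* A learner assigns a distribution over actions to each history of observations and actions, so learners form a compact product of simplices. Only finitely many histories can occur in one instance. The learners with regret at most $B$ on that instance therefore form a closed set. For finitely many instances the game is finite, and the theorems of von Neumann and Kuhn show that the corresponding closed sets intersect. Compactness finishes the proof. ∎

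Given a prior, we use Thompson sampling: $V_t$ is drawn from the posterior law of $\pi(S_t)$. Our first result removes the logarithm from (1).

**Theorem 3.** *With action-level feedback and unknown $P$, some learner guarantees $R_T\le22\,m\sqrt{dT}$ against all oblivious losses.*

*Proof sketch.* We keep a pool of old decision sets and track the posterior variance of the comparator's actions on them. The variance is measured in the norm given by the posterior second moment of the losses. The current set is exchangeable with the pool, so the regret can be charged to the decrease of this variance, at the price of a trace that is at most $d$. A log-determinant argument shows that one more set rarely changes the norm by much. The full proof is in Appendix A.

For short horizons, the difficulty is that a decision set may contain exponentially many actions, whereas our lower bound uses only two. The next theorem shows that large sets add at most logarithmic factors.

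**Theorem 4.** *With action-level feedback and unknown $P$, some learner guarantees, in all non-oblivious environments,*
$$
R_T\le\left(2\lceil\log_2m\rceil+3\right)(mT)^{3/4}\big(d\log(d+1)\big)^{1/4}.
$$

*Proof sketch.* We describe the comparator by its actions on $n$ imaginary decision sets, and each such action by about $2^h$ randomly sampled components, for $h=1,2,\dots$. The description at level $h$ has entropy at most $n2^h\log(d+1)$. Regret attributable to that level comes with a gain of information that is also proportional to $2^h$. The two factors cancel, so all levels cost the same. The full proof is in Appendix B.

This argument builds on the information-theoretic analysis of Russo and Van Roy [18]. Compressed comparators are due to Dong and Van Roy [6], and chains of them to Gouverneur et al. [9], in both cases through metric quantization. Conditioning on a random number of samples is familiar from correlation rounding [17].

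Combining Theorems 1, 3 and 4 with (1) and the trivial bound $mT$ gives our main result.

**Corollary 2.** *For $d\ge5m$, the worst-case minimax regret under action-level feedback is $\Psi(m,d,T)$ up to factors logarithmic in $d$ and $T$, for both oblivious and non-oblivious environments. For oblivious environments and $T\ge md$, it is $\Theta(m\sqrt{dT})$.*

Up to constants, the proof of Theorem 3 uses only $\|v\|_2^2\le m$, $\|\ell_t\|_2^2\le d$ and $|v^\top\ell_t|\le m$. Take any finite set of actions spanning $\mathbb R^d$, with losses in $[-1,1]$. By John's theorem, a change of coordinates makes these conditions hold with $m=1$. Observing the available actions therefore allows regret $O(\sqrt{dT})$ against oblivious losses, however many actions there are. With bandit feedback, $\Omega(d\sqrt T)$ can be forced [7].

Some questions remain open. Our learners come from a minimax argument and are not efficient. We have not closed the logarithmic gaps in Corollary 2. The actions in Theorem 2 are not the paths of a network, and we do not know the rate for shortest paths with independent edge failures.

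## 5 An example for semi-bandit feedback

Carrying information from one decision set to another is also delicate under semi-bandit feedback, where the learner sees the component losses of its own action. The algorithm SleepingCatBandit of [16] plays the action $v\in S_t$ minimizing $v^\top(\eta\widehat L_{t-1}-Z_t)$. In this section $Z_t$ is a vector of independent standard exponentials, and $\widehat L_t$ is the running sum of the estimates
$$\hat\ell_{t,i}=\ell_{t,i}K_{t,i}N_{t,i}V_{t,i}.$$
Here $N_{t,i}$ is the waiting time until $i$ is next available. The count $K_{t,i}\in[1,M]$ comes from redrawing the action on $S_t$ at most $M$ times, and $K_{t,i}V_{t,i}$ has mean at most one given $S_t$ and the past. Theorem 3 of [16] and its corollary claim regret $O(T^{2/3})$ for $\eta=\Theta(T^{-2/3})$ and $M=\Theta(T^{1/3})$. With these parameters, the regret can in fact be linear.

**Theorem 5.** *Let $d=3$, $m=1$ and $\ell_t=(1,\frac12,0)$ for all $t$. Let the available arms be $\{1,2\}$ with probability $1/4$ and $\{1,3\}$ otherwise. Then SleepingCatBandit has*
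$$R_T\ge\frac T{16}-\Big(M+\frac1\eta\Big)(1+\log T).$$

*Proof.* Let $Z_i^*=\max_{t\le T}Z_{t,i}$ and $N^*=\max_{t\le T}N_{t,2}$. Their expectations are at most $1+\log T$ and $5(1+\log T)$, respectively. Note that $N_{t,1}=1$ and $\widehat L_{t,3}=0$ for all $t$.

Arm 1 is preferred to arm 3 only if $\widehat L_{t-1,1}\le Z_1^*/\eta$. Rounds with the set $\{1,3\}$ therefore contribute at most $Z_1^*/\eta+M$ to $\widehat L_{T,1}$. The other rounds contribute at most $T/4$ in expectation. Considering the last round in which arm 2 is played gives $\widehat L_{T,2}\le\widehat L_{T,1}+Z_2^*/\eta+MN^*/2$. Hence
$$
\mathbb E[\widehat L_{T,2}]\le T/4+4(M+1/\eta)(1+\log T).
$$
Let $n_2$ be the expected number of plays of arm 2. The variable $N_{t,2}$ has mean 4 and is independent of $V_t$, and $K_{t,2}\ge1$. Thus $\mathbb E[\widehat L_{T,2}]\ge2n_2$. The claim follows from $R_T\ge\frac12(T/4-n_2)$. ∎

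The step that fails in [16] is the bound $d/(eM)$ on the effect of capping $K_{t,i}$. For a fixed decision set, the cap significantly biases only components that are rarely played. In our example, arm 1 is underestimated because it is rarely played from $\{1,3\}$, and the error is then paid for on $\{1,2\}$. The later algorithms of [8, 15, 19, 20] use different estimates.

## A Proof of Theorem 3

Consider an auxiliary game in which the learner first receives $N$ *spare* sets drawn independently from $P$, and then plays $N$ rounds against oblivious losses. We show that regret $6m\sqrt{dN}$ is achievable in this game.

The theorem follows by doubling. Play arbitrarily in round 1. For each power of two $N<T$, play the auxiliary game in rounds $N+1,\dots,2N$, with $S_1,\dots,S_N$ as spare sets and with zero losses after round $T$. The total regret is at most $m+6m\sqrt{dT}\cdot\frac{\sqrt2}{\sqrt2-1}\le22m\sqrt{dT}$.

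In the auxiliary game we may assume $N\ge d$, since otherwise the bound $mN$ suffices. By Lemma 4, we may fix a finitely supported prior on $\omega=(P,\ell_1,\dots,\ell_N,\pi)$.

**Choosing a norm.** Let $S^1,S^2,\dots$ be independent draws from $P$ given $\omega$, and define
$$
\Sigma_k=\Sigma(S^1,\dots,S^k)=mI+\mathbb E\Big[\frac1N\sum_{t=1}^N\ell_t\ell_t^\top\,\Big|\,S^1,\dots,S^k\Big].
$$
This is a symmetric function of the sets and a martingale in $k$. It satisfies
$$
v^\top\Sigma_kv\le2m^2\ \text{ for all }v\in\mathcal S,\qquad0\le\log\det(\Sigma_k/m)\le d/m. \tag{3}
$$
The matrix $Y=\Sigma_k^{-1/2}\Sigma_{k+1}\Sigma_k^{-1/2}$ has mean $I$. The function $x-1-\log x$ is nonnegative and exceeds 1 for $x>4$. Hence
$$
\mathbb E[\log\det\Sigma_k-\log\det\Sigma_{k+1}]=\mathbb E[\operatorname{tr}(Y-I)-\log\det Y]\ge\mathbb P[\Sigma_{k+1}\not\preceq4\Sigma_k].
$$
Summing over $k$ and using (3), we find an integer $n\in[N/2,N]$ with
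$$
\mathbb P[\Sigma_{n+1}\not\preceq4\Sigma_n]\le\frac{2d}{mN}. \tag{4}
$$

**The regret in one round.** The learner keeps only the first $n$ spare sets $S^1,\dots,S^n$. In round $t$, write $S^{n+1}=S_t$. Let $\mathcal H_t$ be generated by $S^1,\dots,S^{n+1}$ and $(S_s,O_s)_{s<t}$. The learner draws $V_t$ from the law of $\pi(S_t)$ given $\mathcal H_t$. Permuting the $n+1$ sets preserves their joint law with $\omega$ and $(S_s,O_s)_{s<t}$. We refer to this as exchangeability.

Put $\Sigma=\Sigma(S^1,\dots,S^{n+1})$. Let $J$ be the set of indices $i$ with $\Sigma\preceq4\Sigma((S^j)_{j\ne i})$, and define
$$
z_t=\Sigma^{-1/2}\ell_t,\qquad u_j=\Sigma^{1/2}\big(\pi(S^j)-\mathbb E[\pi(S^j)\mid\mathcal H_t]\big).
$$
The average regret in round $t$ is $r_t=-\mathbb E[u_{n+1}^\top z_t]$, and $|u_j^\top z_t|\le m$ for every $j$. Exchangeability and (4) give
$$
r_t\le\frac{2d}N-\frac1{n+1}\,\mathbb E\sum_{j\in J}u_j^\top z_t.
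$$

Let $\Pi_j$ be the orthogonal projection onto $\Sigma^{1/2}\operatorname{span}(S^j)$. Let $G=\sum_{i\in J}\Pi_i$, with pseudoinverse $G^+$. For $j\in J$ we have $\Pi_ju_j=u_j$ and $\Pi_jG^+G=\Pi_j$, so
$$
u_j^\top z_t=\sum_{i\in J}u_j^\top\Pi_jG^+\Pi_iz_t.
$$
Let $O_t^i=(v^\top\ell_t)_{v\in S^i}$ be the feedback that the set $S^i$ would produce. Since $(\Sigma^{1/2}v)^\top z_t=v^\top\ell_t$, the vector $\Pi_iz_t$ is determined by $\mathcal H_t$ and $O_t^i$. Inside the expectation, we may therefore replace $u_j$ in the $i$-th term by $u_{ij}=\mathbb E[u_j\mid\mathcal H_t,O_t^i]$. The Cauchy–Schwarz inequality yields
$$
\sum_{t=1}^Nr_t\le2d+\frac{\sqrt{AB}}{n+1}, \tag{5}
$$
where
$$
A=\sum_{t=1}^N\mathbb E\sum_{i,j\in J}\|u_{ij}\|_2^2,\qquad B=\sum_{t=1}^N\mathbb E\sum_{i,j\in J}\|\Pi_jG^+\Pi_iz_t\|_2^2.
$$

**Bounding $B$.** The law of $(\omega,S^1,\dots,S^{n+1})$ does not depend on $t$, and $\Sigma$, $J$ and the projections are functions of the sets alone. We may thus evaluate all $N$ terms on one common tuple of sets. By the definition of $\Sigma$, we have $\sum_t\mathbb E[z_tz_t^\top\mid S^1,\dots,S^{n+1}]\preceq NI$. Therefore
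$$
B\le N\,\mathbb E\sum_{i,j\in J}\operatorname{tr}(\Pi_iG^+\Pi_jG^+)=N\,\mathbb E[\operatorname{tr}(GG^+GG^+)]\le Nd.
$$

**Bounding $A$.** By exchangeability, each index $i$ contributes as much as $i=n+1$, for which $O_t^i$ is the real feedback $O_t$. Writing $\Delta_{t,j}=\mathbb E[\pi(S^j)\mid\mathcal H_t,O_t]-\mathbb E[\pi(S^j)\mid\mathcal H_t]$, we get
$$
A\le(n+1)\sum_{j=1}^{n+1}\sum_{t=1}^N\mathbb E\big[\mathbf 1\{n+1\in J\}\,\Delta_{t,j}^\top\Sigma\Delta_{t,j}\big].
$$
When $n+1\in J$, we have $\Sigma\preceq4\Sigma_n$, and $\Sigma_n$ is known before the first round. For $j\le n$, the vectors $\Delta_{1,j},\dots,\Delta_{N,j}$ are distinct increments of the martingale of posterior means of $\pi(S^j)$. By their orthogonality and (3), the sum over $t$ is at most $8m^2$. For $j=n+1$, each term is at most $2m^2$ by (3). Since $N\le2n$,
$$
A\le(n+1)(8m^2n+2m^2N)\le12m^2(n+1)^2.
$$

Substituting in (5) gives $\sum_tr_t\le2d+m\sqrt{12dN}\le6m\sqrt{dN}$. ∎

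## B Proof of Theorem 4

By Lemma 4, we may fix a finitely supported prior on instances $\omega$. Let $\mathcal F_t$ be generated by $(S_s,V_s,O_s)_{s\le t}$. The learner draws $V_t$ from the law of $\pi(S_t)$ given $\mathcal F_{t-1}$ and $S_t$. We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information, and set
$$
\lambda=\log(d+1),\qquad K=\lceil\log_2m\rceil+1,\qquad n=\big\lfloor\sqrt{dT/(m\lambda)}\big\rfloor.
$$

For the analysis only, draw *ghost* sets $S^1,\dots,S^n$ from $P$, independently of each other and of the game given $\omega$. The same ghosts are used in all rounds. In round $t$, write $S^{n+1}=S_t$, $v^j=\pi(S^j)$ and $O_t^j=(v^\top\ell_t)_{v\in S^j}$. Let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$ and all $n+1$ sets. Given $\omega$ and $\mathcal F_{t-1}$, the loss $\ell_t$ is fixed and the sets are i.i.d., so they are again exchangeable.

A *sample* of an action $v$ is a variable $X\in\{0,\dots,d\}$, drawn with fresh randomness, that equals $i\ge1$ with probability $v_i/m$ and equals 0 otherwise. For $y\in[0,1]^d$, we put $y_0=0$, so that $v^\top y$ is the mean of $my_X$.

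The average regret in round $t$ is $r_t'+r_t''$, where
$$
r_t'=\mathbb E\big[\big(\mathbb E[v^{n+1}\mid\mathcal F_{t-1},S_t]-\mathbb E[v^{n+1}\mid\mathcal H_t]\big)^\top\ell_t\big],\qquad r_t''=\mathbb E\big[\big(\mathbb E[v^{n+1}\mid\mathcal H_t]-v^{n+1}\big)^\top\ell_t\big].
$$

**The cost of not seeing the ghosts.** Let $X$ be a sample of $\pi(S_t)$. The inequalities of Pinsker and Jensen give
$$r_t'\le m\sqrt{\mathrm I(X;S^1,\dots,S^n\mid\mathcal F_{t-1},S_t)/2}.$$
Take one more ghost $S'$ and a sample $X'$ of $\pi(S')$, and extend the game by $n$ rounds with zero losses. Given $\omega$ and $\mathcal F_{t-1}$, the next $n$ real sets are distributed like the ghosts. The mutual information above therefore equals
$$
\mathrm I(X';S_t,\dots,S_{t+n-1}\mid\mathcal F_{t-1},S')\le\mathrm H(X'\mid\mathcal F_{t-1},S')-\mathrm H(X'\mid\mathcal F_{t+n-1},S').
$$
The right-hand sides sum over $t$ to at most $n\lambda$. Hence
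$$
\sum_{t=1}^Tr_t'\le m\sqrt{Tn\lambda}. \tag{6}
$$

**Describing the comparator by samples.** Let $X_1^j,X_2^j,\dots$ be independent samples of $v^j$. For $j\le n$, they are drawn once for all rounds. Define
$$
U_h^j=(X_1^j,\dots,X_{2^h-1}^j)\quad\text{for }0\le h<K,\qquad U_K^j=(U_{K-1}^j,v^j).
$$
These descriptions are nested in $h$, and $U_0^j$ is empty. Each $U_h^j$ takes at most $(d+1)^{2^h}$ values, where for $h=K$ we use $m\le2^{K-1}$. Write $U_h^{1:k}=(U_h^1,\dots,U_h^k)$ and $I_{t,h}=\mathrm I(U_h^{1:n};O_t\mid\mathcal H_t)$. Since $\mathcal H_{t+1}$ contains $\mathcal H_t$ and $O_t$, the chain rule gives
$$
\sum_{t=1}^TI_{t,h}\le n2^h\lambda. \tag{7}
$$

Now fix $t$. For $0\le k\le n+1$, let $\mathcal G_{k,h}$ be generated by $\mathcal H_t$ and $U_h^{1:k}$, and put $\theta_{k,h}=\mathbb E[\ell_t\mid\mathcal G_{k,h}]$. For each $h$, this is a martingale in $k$ with values in $[0,1]^d$. Its expected squared increments therefore sum to at most $d/4$. The numbers $\varepsilon_{k,h}=\mathbb E\|\theta_{k+1,h}-\theta_{k,h}\|_2$ thus satisfy
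$$
\varepsilon_{k,0}=0,\qquad\frac1{n+1}\sum_{k=0}^n\varepsilon_{k,h}\le\frac12\sqrt{\frac d{n+1}}. \tag{8}
$$
Fix $k\in\{0,\dots,n\}$, and abbreviate $v=v^{k+1}$ and $X_s=X_s^{k+1}$. By exchangeability, and because $v$ is $\mathcal G_{k+1,K}$-measurable,
$$
r_t''=\mathbb E[v^\top(\theta_{k,0}-\theta_{k+1,K})]\le\sqrt m\,\varepsilon_{k,K}+\sum_{h=0}^{K-1}\mathbb E[v^\top(\theta_{k,h}-\theta_{k,h+1})]. \tag{9}
$$

**The regret at one level.** We claim that for $0\le h<K$,
$$
\mathbb E[v^\top(\theta_{k,h}-\theta_{k,h+1})]\le\sqrt m\,(\varepsilon_{k,h}+\varepsilon_{k,h+1})+m\sqrt{I_{t,h+1}/2^{h+1}}. \tag{10}
$$
For $0\le s<2^h$, let $w_s=\mathbb E[v\mid\mathcal G_{k,h},X_1,\dots,X_s]$. As $\mathbb E[v^\top\theta_{k,h}]=\mathbb E[w_s^\top\theta_{k,h}]$, the left side of (10) equals
$$
\mathbb E[w_s^\top(\theta_{k,h}-\theta_{k,h+1})]+\mathbb E[(w_s-v)^\top\theta_{k,h+1}]. \tag{11}
$$
The vector $w_s$ is measurable with respect to $\mathcal G_{k+1,h}\subseteq\mathcal G_{k+1,h+1}$, so $\mathbb E[w_s^\top(\theta_{k+1,h}-\theta_{k+1,h+1})]=0$. Since $\|w_s\|_2\le\sqrt m$, the first term of (11) is at most $\sqrt m\,(\varepsilon_{k,h}+\varepsilon_{k,h+1})$.

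For the second term, let $y$ be the shortest vector in $[0,1]^d$ that produces the feedback $O_t^{k+1}$ on $S^{k+1}$. Draw $y'$ from the law of $y$ given $\mathcal G_{k,h+1}$, using fresh randomness. The difference $y-\ell_t$ is orthogonal to $\operatorname{span}(S^{k+1})$. This span is $\mathcal H_t$-measurable and contains $w_s-v$. The second term of (11) therefore equals $\mathbb E[(w_s-v)^\top y']$.

We have $\mathbb E[v^\top y']=m\,\mathbb E[y'_{X_{s+1}}]$. The quantity $\mathbb E[w_s^\top y']$ is the same expectation computed as if $X_{s+1}$ and $y'$ were independent given $\mathcal G_{k,h},X_1,\dots,X_s$. Pinsker's inequality then gives
$$
\mathbb E[(w_s-v)^\top y']\le m\sqrt{\mathrm I(X_{s+1};y'\mid\mathcal G_{k,h},X_1,\dots,X_s)/2}.
$$
By concavity and the chain rule, the average of the right side over the $2^h$ values of $s$ is at most
$$m\sqrt{\mathrm I(X_1,\dots,X_{2^h};y'\mid\mathcal G_{k,h})/2^{h+1}}.$$
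Finally,
$$
\mathrm I(X_1,\dots,X_{2^h};y'\mid\mathcal G_{k,h})\le\mathrm I(U_{h+1}^{1:k};y\mid\mathcal G_{k,h})\le\mathrm I(U_{h+1}^{1:k};O_t^{k+1}\mid\mathcal H_t)\le I_{t,h+1}.
$$
The first step holds because, given $\mathcal G_{k,h+1}$, the vector $y'$ is independent of $X_1,\dots,X_{2^h}$ and has the law of $y$. The second holds because $y$ is a function of $(S^{k+1},O_t^{k+1})$ and $U_h^{1:k}$ is a function of $U_{h+1}^{1:k}$. The third follows by exchanging the indices $k+1$ and $n+1$ and enlarging $U_{h+1}^{1:k}$ to $U_{h+1}^{1:n}$. This proves (10).

**Summing up.** Insert (10) in (9) and average over $k$ using (8). This gives
$$
r_t''\le K\sqrt{\frac{md}{n+1}}+m\sum_{h=1}^K\sqrt{I_{t,h}/2^h}.
$$
Sum over $t$, apply the Cauchy–Schwarz inequality with (7), and add (6). The average regret is at most
$$
KT\sqrt{\frac{md}{n+1}}+(K+1)\,m\sqrt{Tn\lambda}\ \le\ (2K+1)(mT)^{3/4}(d\lambda)^{1/4},
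$$
by the choice of $n$. Lemma 4 completes the proof. ∎
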